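# Users Can Replace Packets: Subpacketization in Secretive Coded Caching with Shared Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secretive coded caching with $N$ files, $\Lambda$ helper caches of $M$ files each, and $K$ users who each hold a key of the size of one file. Schemes built from placement delivery arrays (PDAs) need the same subpacketization however many users share a cache, and with $f$ packets per file their coding gain is at most $1+fM/N$. We show that, for fixed $M/N$, users can take the place of packets.

First, suppose that each cache has $L$ users and that $N$ is at least a large constant times $K$. Then any PDA scheme with $f_0$ packets can be converted into one with $O(f_0/L+\log N)$ packets, at the cost of a factor $1+\delta$ in memory and rate, for any fixed $\delta>0$.

Second, let $K\le N\le K^{O(1)}$, and let the most loaded cache have $L_{\max}$ users. Among one-shot schemes, a class that contains the PDA schemes, the best worst-case rate with $f$ packets is $\max\{L_{\max},\sqrt{K/f}\}\,K^{\pm o(1)}$. For $f=K^{o(1)}$, this is also the optimum among linear schemes whose placement encodes the files separately. If moreover $K\ge\Lambda^2$ and $N\ge 2K$, a scheme with no file splitting is within a factor $K^{o(1)}$ of the information-theoretic optimum. The same square-root law holds without secrecy, for dedicated caches with uncoded placement and instantly decodable XOR delivery.

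## I. Introduction

Coded caching [1] uses stored content to make one broadcast symbol useful to many users. In its secretive form [2], a user must learn nothing about the files it did not demand. Meel and Rajan [4] brought this requirement to the shared cache network of [3], where each of $K$ users reads one of $\Lambda$ helper caches. Their scheme splits a file into $\binom{\Lambda-1}{t}$ packets, where $t=\Lambda M/(M+N)$. For fixed $M/N$ this is exponential in $\Lambda$.

Peter, Namboodiri and Rajan [5], building on [7], [8], showed that every PDA [6] yields a secretive scheme for this network. One can then lower the subpacketization by choosing a smaller array and accepting a higher rate. Their construction serves the users of a cache in separate rounds, so its subpacketization does not depend on the number of users.

This paper asks whether a reduction in subpacketization must be paid for in rate. When caches have many users, a large reduction is almost free. The rows of a PDA need not be the packets of a single file: they can be filled by packets of the different files demanded at a cache. The difficulty is to do this for every demand vector, with perfect secrecy, and with keys of the minimum size that are fixed before the demands.

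Recent work on secretive caching with dedicated caches [9]–[11] concerns the memory-rate trade-off without a limit on subpacketization. Without secrecy, random placement with clique-cover delivery needs a number of packets exponential in the coding gain [12], and random placement of whole files is analysed in [13]. Shanmugam, Tulino and Dimakis [14] used the graphs of Alon, Moitra and Sudakov [15] to obtain rate $K^{\delta}$, for any $\delta>0$, with $K$ packets. As in every PDA scheme, their gain is at most linear in the number of packets. Lampiris and Elia [16] reduce subpacketization by adding transmit antennas, whereas we keep the single shared link.

### A. Contributions

The ratio $M/N$ is fixed in all of the following.

- With $L$ users per cache and a sufficiently large library, the subpacketization of any PDA scheme can be divided by $\Omega(L)$, down to $O(\log N)$, at a cost of $1+\delta$ in memory and rate (Theorem 1). For the scheme of [4] this also holds for non-uniform associations, with $L$ replaced by the average load.
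- For $K\le N\le K^{O(1)}$, we determine the best rate of one-shot schemes up to a factor $K^{o(1)}$, for every association and every subpacketization $f$ (Theorems 2 and 3). Up to this factor, the best coding gain is $\min\{K/L_{\max},\sqrt{Kf}\}$. For $K=\Lambda^2$ evenly spread users and unsplit files, the rate falls from $\Omega(K)$ for PDA schemes to $K^{1/2+o(1)}$.
- For $f=K^{o(1)}$, no linear scheme whose placement encodes the files separately improves on this rate by more than $K^{o(1)}$, whatever its delivery (Theorem 4).
- The square-root law carries over to the original problem of [1], with uncoded placement and instantly decodable XOR delivery (Corollary 3).

Several tools are borrowed. Balancing worst-case requests through redundant, randomly located copies goes back to Upfal and Wigderson [17] and to batch codes [18]. Lemma 3 is a version of the construction in [15]. Theorem 4 uses zero-pattern counting [22], and it resembles the square-root barrier for linear conditional disclosure of secrets [23].

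Sections II and III give the preliminaries and the model, and Section IV states the results. Sections V and VI describe the schemes. Section VII proves the lower bounds, and Section VIII concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. The field with $q$ elements is $\mathbb F_q$. Column $\lambda$ of an array $\mathbf P$ is $\mathbf p_\lambda$.

## II. Preliminaries

### A. Placement Delivery Array (PDA)

**Definition 1** ([6]). A $(\Lambda,F,Z,S)$ PDA is an $F\times\Lambda$ array $\mathbf P=(p_{j,\lambda})$ over $\{\star\}\cup[S]$ with the following properties.

- Every column has $Z$ stars.
- Every integer in $[S]$ occurs.
- If two distinct entries $p_{j,\lambda}$ and $p_{j',\lambda'}$ are the same integer, then $j\ne j'$, $\lambda\neq\lambda'$ and $p_{j,\lambda'}=p_{j',\lambda}=\star$.

Suppose that helper $\lambda$ has $L_\lambda$ users, with $\sum_\lambda L_\lambda=K$. Put
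$$L_s^*=\max\{L_\lambda: s\in\mathbf p_\lambda\},\qquad \bar L=\frac1S\sum_{s}L_s^*.$$
The scheme of [5, Theorem 1] splits each file into $F-Z$ packets, has $M/N=Z/(F-Z)$, and has rate
$$R_{\mathbf P}=\frac{\bar L S}{F-Z}.\tag{1}$$

If no integer occurs more than $g$ times, then $g\sum_sL_s^*\ge K(F-Z)$. Definition 1 allows $g=Z+1$, so
$$R_{\mathbf P}\ge \frac{K}{1+(F-Z)M/N}.\tag{2}$$
A PDA is *regular* if every integer occurs exactly $g$ times. Then $gS=\Lambda(F-Z)$, so $\bar L\ge K/\Lambda$ for every association. For a uniform association, $\bar L=K/\Lambda$ for every PDA.

### B. Secret Sharing Schemes

We use polynomial ramp sharing [19], [20]. Fix distinct field elements $\omega_1,\dots,\omega_f,\alpha_1,\dots,\alpha_r$. To encode a file $W$ of $f$ symbols, draw a uniformly random polynomial $\phi$ of degree less than $z+f$, subject to $(\phi(\omega_1),\dots,\phi(\omega_f))=W$. The shares are $\phi(\alpha_1),\dots,\phi(\alpha_r)$.

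By interpolation, any $z+f$ shares determine $W$, and any $z$ shares are uniformly distributed whatever the value of $W$.

### C. Two Known Facts

**Fact 1** ([21]). Throw balls independently into bins, and let $\ell_j$ be the load of bin $j$. For nonnegative nondecreasing functions $g_j$,
$$\mathbb E\prod_j g_j(\ell_j)\le\prod_j\mathbb E\,g_j(\ell_j).$$

**Fact 2** ([22]). Take $m$ polynomials of degree at most $D$ in $v$ variables over any field. As the argument varies, the set of polynomials that vanish takes at most $\binom{mD+v}{v}\le(mD+1)^v$ values.

## III. Problem Setup

The model is that of [4], [5]. A server holds independent uniform files $W_1,\dots,W_N$. There are $\Lambda\le K$ helper caches, each of size $M$ files. The network operates in four phases.

1. *Helper cache placement.* Helper $\lambda$ receives $\mathcal Z_\lambda$, a function of the library and the server's randomness. It must be independent of the library.
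2. *Association.* User $k$ attaches to a helper $\lambda_k$. Helper $\lambda$ has $L_\lambda$ users, and $L_{\max}=\max_\lambda L_\lambda$.
3. *User cache placement.* User $k$ receives a key $U_k$ of the size of one file.
4. *Delivery.* User $k$ demands $W_{d_k}$, and the server broadcasts $X$, of size at most $R$ files.

The association and the demands are public. For every demand vector and every $k$, we require
$$I(W_{[N]};\mathcal Z_{\lambda_k},U_k)=0,$$
$$H(W_{d_k}\mid X,\mathcal Z_{\lambda_k},U_k)=0,\qquad I(W_{[N]\setminus\{d_k\}};X,\mathcal Z_{\lambda_k},U_k)=0.$$
Thus $R$ is the worst-case rate for the given association, and $K/R$ is the *coding gain*. When $N\ge2K$, the cut-set bound of [5, Corollary 2] shows that every scheme satisfies
$$R\ge L_{\max}.\tag{3}$$

A *linear scheme with subpacketization $f$* treats each file as $f$ symbols of a finite field, and all its maps are linear in the files and in uniform randomness. Long files are handled by running the scheme in parallel on $f$ long packets. The case $f=1$ means no file splitting.

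**Definition 2.** A linear scheme is *separable* if its randomness consists of independent vectors $V_1,\dots,V_N,\mathbf Q$, every stored helper symbol is a function of a single pair $(W_n,V_n)$ or of $\mathbf Q$, and every key is a function of $\mathbf Q$. The broadcast may be any linear function.

**Definition 3.** A separable scheme is *one-shot* if the following hold.

- Each file has a list of *shares*, which are linear forms in $(W_n,V_n)$. The list may be arbitrarily long and linearly dependent.
- Apart from functions of $\mathbf Q$, each helper stores a subset of the shares.
- For distinct demands, each broadcast symbol is a function of $\mathbf Q$ plus one share of $W_{d_k}$ for each $k$ in some set $G$ of users. The share for $k$ is absent from the helper of $k$ and present at the helper of every other member of $G$.

The schemes of [4] and [5] are one-shot.

## IV. Main Results

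The first theorem trades users for packets.

**Theorem 1.** For every $\mu>0$ and $0<\delta\le1$, there is a constant $C=C(\mu,\delta)$ with the following property. Let $\mathbf P$ be a $(\Lambda,F,Z,S)$ PDA with $Z/(F-Z)=\mu$. Let $L$ be an integer, $1\le L_0\le L$ and $N\ge C\Lambda L$. Then for every integer
$$f\ge C\left(\frac{F-Z}{L_0}+\ln N\right),$$
there is a one-shot secretive scheme with subpacketization $f$, over a field of size $O_\mu(f)$, such that
$$M\le(1+\delta)\mu N,\qquad R\le(1+\delta)R_{\mathbf P}.$$
One helper placement achieves this for all associations with $L_{\max}\le L$ and $\bar L\ge L_0$.

The proof is in Section V. The scheme of [4] comes from a regular PDA with $F-Z=\binom{\Lambda-1}{t}$ [5, Proposition 1]. Taking $L_0=K/\Lambda$ gives the following.

**Corollary 1.** Let $1\le t<\Lambda$, $\mu=t/(\Lambda-t)$, $L\ge K/\Lambda$ and $N\ge C\Lambda L$. For all associations with $L_{\max}\le L$, the memory and rate of the scheme of [4] are attained within a factor $1+\delta$ with subpacketization
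$$\left\lceil C\left(\frac{\Lambda}{K}\binom{\Lambda-1}{t}+\ln N\right)\right\rceil .$$

The next theorem covers every subpacketization, including $f=1$.

**Theorem 2.** Fix $\mu>0$ and $\kappa\ge1$. Let $K$ be sufficiently large, $\Lambda\le K\le N\le K^\kappa$ and $f\ge1$. There is a binary one-shot secretive scheme with subpacketization $f$ and $M\le\mu N$, with one helper placement for all associations, such that
$$R\le\max\left\{L_{\max},\sqrt{K/f}\right\}\,K^{O(1/\log\log K)}.$$
The implied constant depends only on $\mu$ and $\kappa$.

The proof is in Section VI. The two lower bounds below are proved in Section VII.

**Theorem 3.** Let $N\ge K$, $\mu>0$ and $M\le\mu N$. For every association, a one-shot secretive scheme with subpacketization $f$ satisfies
$$R\ge\max\left\{L_{\max},\ \frac{K}{1+e\sqrt{\mu Kf}}\right\}.$$

**Theorem 4.** Let $N\ge K\ge9$, $\mu>0$ and $M\le\mu N$. For every association, a separable secretive scheme with subpacketization $f$, over any finite field, satisfies
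$$R\ge\max\left\{L_{\max},\ \frac1f\sqrt{\frac{K}{26(1+2\mu)\log_2K}}\right\}.$$

Theorems 2–4 and (3) together give the following.

**Corollary 2** (square-root law). Fix $M/N=\mu>0$ and $\kappa\ge1$, and let $K\to\infty$ with $K\le N\le K^\kappa$. For every association, the following hold.

1. The least rate of a one-shot scheme with subpacketization $f$ is $\max\{L_{\max},\sqrt{K/f}\}\,K^{\pm o(1)}$.
2. If $f=K^{o(1)}$, the same holds for all separable schemes.
3. If $N\ge2K$ and $fL_{\max}^2\ge K$, the scheme of Theorem 2 is within a factor $K^{o(1)}$ of the optimum over all schemes, linear or not, with any file size. The condition $fL_{\max}^2\ge K$ holds with $f=1$ whenever $K\ge\Lambda^2$.

With $L$ users at every helper, part 1 says that one-shot schemes reach rate $LK^{o(1)}$ exactly when $fL\ge\Lambda K^{-o(1)}$. The relevant resource is therefore the product $fL$.

The law is not caused by secrecy. In the problem of [1], each user has its own cache and there is no secrecy constraint. Call a scheme there an *XOR scheme* if the caches store uncoded packets, each transmission is an XOR of packets, and a user obtains each missing packet from one transmission whose other terms it has cached.

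**Corollary 3.** Fix $M/N=\mu\in(0,1)$ and $\kappa\ge1$, and let $K\le N\le K^\kappa$ and $1\le f\le K$. In the problem of [1], the least worst-case rate of an XOR scheme with $f$ equal packets per file is $\sqrt{K/f}\,K^{\pm o(1)}$.

In particular, caching whole files and sending XORs of whole files achieves rate $K^{1/2+o(1)}$. The proof is in Section VII-C.

## V. Secretive Scheme with Reduced Subpacketization

Theorems 1 and 2 both rest on the following construction.

**Proposition 1.** Let $\mathbf P$ be a $(\Lambda,F,Z,S)$ PDA and let $\gamma=Z/F$. Let $0<\varepsilon\le1/4$ and $\beta=1+5\varepsilon^{-1}\ln(1/\varepsilon)$. Let $L,r,f$ be positive integers with
$$r\ge2\varepsilon^{-2}\ln(8N\Lambda),\qquad f\le(1-\gamma-2\varepsilon)r,$$
and put $b=\lceil\log_2(r+f)\rceil$. There is a one-shot secretive scheme over $\mathbb F_{2^b}$ with subpacketization $f$ that serves every association with $L_{\max}\le L$ from one helper placement, with
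$$M\le\frac{(1+\varepsilon)\gamma rN+3rL+\beta F}{f}+\Lambda L,\tag{4}$$
$$R\le(1+\varepsilon)\frac{r\bar LS}{fF}+\frac{\beta S}{f}.\tag{5}$$
The scheme has the following stronger secrecy property.

**(S)** Let $J$ be any set of users of helper $\lambda$, possibly empty. Given the library, the distribution of $(X,\mathcal Z_\lambda,(U_k)_{k\in J})$ depends only on the files demanded by $J$.

For $f=1$ there is also a binary version, in which files and keys are single bits and the bounds (4) and (5) are multiplied by $b$.

### A. Helper Cache Placement Phase

Each file has $r$ shares, and $r$ may be much smaller than $F$. Share $i$ of file $n$ is assigned to a row $h(n,i)\in[F]$. Define
$$z_\lambda(n)=\bigl|\{i:p_{h(n,i),\lambda}=\star\}\bigr|,\qquad \ell_j(A)=\bigl|\{(n,i):n\in A,\ h(n,i)=j\}\bigr|,$$
$$c(a)=\left\lfloor(1+\varepsilon)\frac{ra}{F}+\beta\right\rfloor.$$

**Lemma 1.** There is a map $h:[N]\times[r]\to[F]$ such that:

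(a) $|z_\lambda(n)-\gamma r|\le\varepsilon r$ for all $n$ and $\lambda$;

(b) $\sum_nz_\lambda(n)\le(1+\varepsilon)\gamma rN+r$ for all $\lambda$;

(c) $\sum_j\bigl(\ell_j(A)-c(|A|)\bigr)_+\le\varepsilon r|A|$ for all $A\subseteq[N]$.

*Proof.* Choose the values of $h$ independently and uniformly. Put $\theta=\ln(1+\varepsilon)$, so that $\theta\ge\varepsilon/(1+\varepsilon)\ge4\varepsilon/5$.

By Hoeffding's inequality, (a) fails with probability at most $2N\Lambda e^{-2\varepsilon^2r}\le1/4$.

The sum $Y$ in (b) is binomial, and $\mathbb Ee^{\theta Y}\le e^{\varepsilon\gamma rN}$. By Markov's inequality, (b) fails with probability at most $\Lambda e^{-\theta r}\le1/8$.

For (c), fix $A$ of size $a\ge1$. Write $\nu=ra/F$, $c=c(a)$ and $\ell_j=\ell_j(A)$. Then $\theta c\ge\varepsilon\nu+4\ln(1/\varepsilon)$. The variable $\ell_j$ is binomial with mean $\nu$, so
$$\mathbb E[\ell_je^{\theta\ell_j}]\le(1+\varepsilon)\nu e^{\varepsilon\nu}.$$
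Since $\ell_j>c$ implies $\ell_j\ge1$,
$$\mathbb Ee^{\theta(\ell_j-c)_+}\le1+e^{-\theta c}\,\mathbb E[\ell_je^{\theta\ell_j}]\le1+(1+\varepsilon)\varepsilon^4\nu .$$
By Fact 1 and Markov's inequality, (c) fails for $A$ with probability at most
$$\exp\bigl(ra[(1+\varepsilon)\varepsilon^4-\theta\varepsilon]\bigr)\le e^{-\varepsilon^2ra/2}\le(8N)^{-a}.$$
The sum over all nonempty $A$ is at most $1/7$. Since $1/4+1/8+1/7<1$, a suitable $h$ exists. ∎

Fix such a map $h$ and make it public. Put $z=\lfloor(\gamma+\varepsilon)r\rfloor$. Encode each file $W_n$ by an independent polynomial $\phi_n$, as in Section II-B.

The server also draws independent uniform keys $U_{\lambda,i}$ of $f$ symbols, for $\lambda\in[\Lambda]$ and $i\in[L]$. It draws independent uniform pads $Q_{s,m}$ of one symbol, for $s\in[S]$ and $m\in[c(L)]$. Helper $\lambda$ stores:

- the shares $\phi_n(\alpha_i)$ with $p_{h(n,i),\lambda}=\star$;
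- the pads $Q_{s,m}$ with $s\in\mathbf p_\lambda$;
- the keys $U_{\lambda',i}$ with $\lambda'\ne\lambda$.

Lemma 1(b) bounds the number of stored shares. There are $(F-Z)c(L)\le(1+\varepsilon)rL+\beta F$ stored pads and fewer than $\Lambda Lf$ stored key symbols. This gives (4).

### B. Association and User Cache Placement Phases

The $i$th user of helper $\lambda$ receives $U_{\lambda,i}$. We write $U_k$ for the key of user $k$.

By Lemma 1(a), a helper holds at most $z$ shares of each file. Its content and all the keys are therefore jointly independent of the library.

### C. Delivery Phase

Fix a helper $\lambda$, and let $A$ be the set of files demanded there. Put $u_n=z+f-z_\lambda(n)$. From $z+f\le(1-\varepsilon)r$ and Lemma 1(a),
$$f\le u_n\le r-z_\lambda(n)-\varepsilon r\le(1-\gamma)r.\tag{6}$$

**Lemma 2.** For each $n\in A$, one can select $u_n$ shares of $W_n$ not stored at $\lambda$, so that every row contains at most $c(L_\lambda)$ selected shares in total.

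*Proof.* Let $B$ be the set of non-star rows of column $\lambda$, and let $c=c(L_\lambda)$. Form a network with the following arcs:

- an arc of capacity $u_n$ from the source to each $n\in A$;
- a unit arc from $n$ to $h(n,i)$ for each unstored share $i$ of $W_n$;
- an arc of capacity $c$ from each $j\in B$ to the sink.

A cut whose source side meets $A$ in $A'$ has capacity at least
$$\sum_{n\in A\setminus A'}u_n+\sum_{j\in B}\min\{\ell_j(A'),c\}.$$
Since $c\ge c(|A'|)$, Lemma 1(c) shows that the second sum is at least
$$\sum_{n\in A'}(r-z_\lambda(n))-\varepsilon r|A'|.$$
By (6), this is at least $\sum_{n\in A'}u_n$. Hence an integral maximum flow saturates all the source arcs, and it gives the selection. ∎

For each $n\in A$, choose one user $k$ of this helper that demands $W_n$, and call it the *leader*. Call the $z_\lambda(n)$ stored shares of $W_n$, together with $z-z_\lambda(n)$ of the selected shares, the *open* shares. There are exactly $z$ of them.

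Let $\psi_k$ be the polynomial of degree less than $z+f$ that takes the values $U_k$ at $\omega_1,\dots,\omega_f$ and vanishes at the points of the open shares. It is a public linear function of $U_k$. The *items* of helper $\lambda$ are:

1. the symbol $\phi_n(\alpha_i)+\psi_k(\alpha_i)$, for each selected share $i$ of each file $n\in A$ with leader $k$;
2. the $f$ symbols of $U_{k'}-U_k$, for each other user $k'$ of this helper with the same demand as a leader $k$.

The helper has a *slot* $(j,m)$ for each non-star row $j$ and each $m\in[c(L_\lambda)]$. Put each item of the first kind in its own slot in row $h(n,i)$, which Lemma 2 permits. Put the items of the second kind in any free slots.

There is enough room. By (6), there are at most $(1-\gamma)rL_\lambda$ items, while the number of slots is $(F-Z)c(L_\lambda)\ge(1-\gamma)rL_\lambda$.

Let $Y_{\lambda,j,m}$ be the item in slot $(j,m)$ of helper $\lambda$, or zero if there is none. The server broadcasts
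$$X_{s,m}=Q_{s,m}+\sum_{(j,\lambda):\,p_{j,\lambda}=s}Y_{\lambda,j,m},\qquad s\in[S],\ m\in[c(L_s^*)].\tag{7}$$

### D. Decoding

Suppose $p_{j,\lambda}=s$. Any other occurrence $p_{j',\lambda'}=s$ has $\lambda'\ne\lambda$ and $p_{j',\lambda}=\star$. Helper $\lambda$ therefore stores all the shares in row $j'$ and all the keys of the users of $\lambda'$. It also stores $Q_{s,m}$. So its users can extract $Y_{\lambda,j,m}$ from (7). This also shows that the scheme is one-shot.

For a file $n$ with leader $k$, the items and the stored shares give $z+f$ values of $\phi_n+\psi_k$. These determine $W_n+U_k$. The items of the second kind then give $W_n+U_{k'}$ for the other users $k'$ that demand $W_n$. Each user subtracts its own key.

### E. Proof of Secrecy

Fix $\lambda$ and $J$, and condition on the library. Let $T$ consist of:

- the shares that are stored or open at $\lambda$;
- the sums $W_{d_k}+U_k$, for all users $k$ of $\lambda$;
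- the keys $U_k$, for $k\in J$.

The tuple $T$ contains at most $z$ shares of each file. These are uniform and independent of the keys. For $k\notin J$, the sum $W_{d_k}+U_k$ is uniform and independent of the rest of $T$. So the distribution of $T$ depends only on the files demanded by $J$.

Next, $T$ determines all the items of $\lambda$. Indeed, $\phi_n+\psi_k$ is determined by the $z$ open shares and by $W_n+U_k$. An item of the second kind is a coordinate of the difference of two sums in $T$.

Let $T'$ consist of the pads and keys stored at $\lambda$. It is uniform and independent of $T$. The pair $(T,T')$ determines $\mathcal Z_\lambda$, and by Section V-D it determines every $X_{s,m}$ with $s\in\mathbf p_\lambda$. Each remaining broadcast symbol has its own pad, which occurs nowhere else in the view. These symbols are therefore uniform and independent of $(T,T')$.

This proves (S). Since the files are independent, (S) with $J=\{k\}$ gives the secrecy condition of Section III.

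### F. Calculation of Rate

The broadcast has $\sum_sc(L_s^*)$ symbols, which gives (5).

For the binary version, draw the files and the keys uniformly from the subfield $\mathbb F_2$, and change nothing else. The sum $W_{d_k}+U_k$ is then uniform in $\mathbb F_2$, so the same proofs apply. Write each symbol as $b$ bits in a fixed basis. The scheme becomes linear over $\mathbb F_2$, and it is one-shot with the bits of the shares as its shares. This proves Proposition 1. ∎

*Proof of Theorem 1.* Here $\gamma=\mu/(1+\mu)$. Take
$$\varepsilon=\frac{\delta(1-\gamma)}{20},\qquad r=\left\lceil \frac{f}{1-\gamma-2\varepsilon}\right\rceil.$$
For large $C$, we have $8\Lambda\le N$, $f\ge5/\delta$ and $r\ge f\ge C\ln N\ge2\varepsilon^{-2}\ln(8N\Lambda)$. So Proposition 1 applies, and
$$(1+\varepsilon)\frac{(1-\gamma)r}{f}\le\left(1+\frac\delta{20}\right)\left(1+\frac\delta9+\frac1f\right)\le1+\frac\delta2.$$

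The first term of (5) is thus at most $(1+\delta/2)R_{\mathbf P}$. The second term is at most
$$\frac{\beta SL_0}{C(F-Z)}\le\frac\beta CR_{\mathbf P},$$
which is at most $\delta R_{\mathbf P}/2$ for large $C$.

In (4), the term containing $N$ is at most $(1+\delta/2)\mu N$. Since $r/f\le2(1+\mu)$ and $F/f\le(1+\mu)L$, the other terms add up to $O_{\mu,\delta}(\Lambda L)$. This is at most $\delta\mu N/2$ for large $C$. ∎

### G. Example

A small case shows how two users divide a column between them. Take three helpers with two users each, and
$$\mathbf P=\begin{pmatrix}\star&1&2\\1&\star&3\\2&3&\star\end{pmatrix}.$$
Work over $\mathbb F_4$ with $f=z=1$, $r=3$ and $h(n,i)=i$. Lemma 1 is not needed here, because one slot per row suffices for every demand vector.

Let users $2\lambda-1$ and $2\lambda$ attach to helper $\lambda$, and let user $k$ demand $W_k$. Write $y_{k,i}=\phi_k(\alpha_i)+\psi_k(\alpha_i)$. The broadcast is
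$$Q_1+y_{1,2}+y_{3,1},\qquad Q_2+y_{2,3}+y_{5,1},\qquad Q_3+y_{4,3}+y_{6,2}.$$
The files are not split, the rate is $3$, and $M=N+6$. By comparison, a three-column PDA with $F-Z=Z=1$ has $S\ge2$, so (1) gives rate at least $4$ at $M=N$.

The large savings arise when $r\ll F$, so that different files occupy different rows.

## VI. Secretive Scheme for Every Subpacketization

We now prove Theorem 2. Throughout, $K$ is sufficiently large.

### A. Arrays with Few Stars

The following lemma adapts the construction of [15], which was applied to coded caching in [14].

**Lemma 3.** There is $\eta=K^{O(1/\log\log K)}$ such that, for every $\Lambda'\in[K]$, there is a $(\Lambda',F,Z,S)$ PDA with
$$F\le\eta\Lambda',\qquad S\le\eta\Lambda',\qquad \frac SF\le\eta,\qquad \frac ZF\le2e^{-(\ln K)^{1/10}/2}.$$

*Proof.* Let $q=\lfloor(\ln K)^{1/10}\rfloor$. Let $m$ be the least integer with $m\ge\sqrt{\ln K}$ and $(q/16)^m\ge2\Lambda'$. Then $m=O(\log K/\log\log K)$. Put
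$$\gamma_0=2e^{-m/(2q^4)}\le2e^{-(\ln K)^{1/10}/2}.$$

Let $\sigma=\mathbb E\|x-y\|^2$ for independent uniform $x,y\in[q]^m$. Call $x$ *typical* if $\bigl|\mathbb E_y\|x-y\|^2-\sigma\bigr|\le m/2$. We apply Hoeffding's inequality twice, to sums of $m$ independent terms in $[0,q^2]$. First, all but a fraction $\gamma_0\le1/2$ of the points are typical. Second, for typical $x$, all but a fraction $\gamma_0$ of the points $y$ satisfy
$$\bigl|\|x-y\|^2-\sigma\bigr|\le m.\tag{8}$$

An integer vector with $\|v\|^2\le2m$ has $\sum_i|v_i|\le2m$. There are at most $2^m\binom{3m}{m}\le16^m$ such vectors. A greedy choice therefore gives $\Lambda'$ typical points whose pairwise squared distances exceed $2m$.

Index the columns by these points $x$ and the rows by $y\in[q]^m$. Put the label $x+y$ in position $(y,x)$ if (8) holds, and a star otherwise.

Suppose that distinct positions $(y,x)$ and $(y',x')$ have the same label. Then $x\ne x'$, $y\ne y'$ and $x-y'=x'-y$. The parallelogram law gives
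$$\|x-y'\|^2=\tfrac12\|x-y\|^2+\tfrac12\|x'-y'\|^2-\|x-x'\|^2<\sigma-m.$$
So both crossing positions are stars.

Replace labels by stars until every column has $\lfloor\gamma_0q^m\rfloor$ stars, and renumber the remaining labels. The result is a PDA with $F=q^m$ and $S\le(2q)^m$, so $S/F\le2^m$. By the minimality of $m$, either $m=\lceil\sqrt{\ln K}\rceil$ or $(2q)^m\le32^mq\Lambda'$. In both cases $(2q)^m\le\Lambda'K^{O(1/\log\log K)}$. ∎

### B. Grouping Helpers Before the Association Is Known

Lightly loaded helpers must be pooled so that each column has many users. The next lemma does this for all associations at once.

**Lemma 4.** Let $\Lambda,D\le K$ and $\tau=\lceil2\log_2K\rceil+3$. There are maps $g_1,\dots,g_\tau:[\Lambda]\to[D]$ with the following property. For every association and every integer $L\ge\max\{L_{\max},K/D\}$, each user $k$ can be assigned to one of the cells $(t,g_t(\lambda_k))$, $t\in[\tau]$, so that no cell receives more than $L$ users.

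*Proof.* Choose the maps uniformly and independently. Fix $A\subseteq[\Lambda]$ and $Y\subseteq[\tau]\times[D]$, both of size $a\le D$. By the AM–GM inequality, all the cells of the helpers in $A$ lie in $Y$ with probability at most
$$\left(\frac{a}{\tau D}\right)^{\tau a}\le\tau^{-\tau a}.$$
There are at most $(\tau K^2)^a$ pairs $(A,Y)$, and $\sum_{a\ge1}(K^2\tau^{1-\tau})^a\le1/3$. So the maps can be chosen such that every set $A$ of helpers has at least $\min\{|A|,D\}$ cells.

A set of users attached to the helpers in $A$ has size at most $\min\{L|A|,K\}\le L\min\{|A|,D\}$. Hall's theorem, applied with $L$ copies of each cell, gives the assignment. ∎

### C. The Case $f=1$

Let $w=\lceil\ln^5K\rceil$. A *scale* is a power of two $L$ with $\sqrt K\le L\le K/w$.

*Placement.* For each scale $L$, put $\Lambda'=\lceil K/(wL)\rceil$. Then
$$\Lambda'\le\sqrt K,\qquad\Lambda'L\le2K/w,\qquad K/L\le w\Lambda'\le K.$$
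Take the PDA of Lemma 3 with $\Lambda'$ columns. Take the maps of Lemma 4 with $D=w\Lambda'$, and identify $[D]$ with $[w]\times[\Lambda']$.

For each $(t,i)\in[\tau]\times[w]$, prepare a copy of the binary scheme of Proposition 1 for this PDA. Use load bound $L$, $\varepsilon=1/4$ and $r=\lceil32\ln(8NK)\rceil$. All copies, at all scales, use independent randomness. If $g_t(\lambda)=(i,v)$, then helper $\lambda$ stores the content of column $v$ in copy $(t,i)$.

*Memory.* We have $r=O(\log K)$, $b=O(\log\log K)$, $\gamma\le1/w$ and $F\le\eta\sqrt K\le K/w$. By (4) and $K\le N$, one copy takes memory $O(brN/w)$. A helper takes part in $O(\log^2K)$ copies over all scales. Its total memory is $o(N)$, and hence at most $\mu N$.

*Keys and delivery.* Once the association is known, let $L$ be the least power of two that is at least $\max\{L_{\max},\sqrt K\}$.

If $L>K/w$, give the users fresh independent keys and send $W_{d_k}+U_k$ for every $k$. The rate is $K<wL$. This delivery is one-shot, with each file counted as a share that is stored nowhere.

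Otherwise $L$ is a scale. Lemma 4 assigns each user to a column of a copy held by its helper, with at most $L$ users per column. Give the user its key in that copy, and run the delivery of all $\tau w$ copies at this scale. By (5) and $S\le\eta\sqrt K\le\eta L$,
$$R\le\tau wb\,(2r\eta L+\beta\eta L)=L\,K^{O(1/\log\log K)}.$$

*Secrecy.* Let $J$ be a set of users of one helper. In each copy, this helper holds at most one column. By (S), the distribution of the view of $J$ in that copy, given the library, depends only on the files demanded by $J$. The views in different copies are independent given the library. So (S) holds for the combined scheme. The same argument gives secrecy before delivery.

### D. General $f$

First let $f\le2K$. Regard each file of $f$ bits as $f$ one-bit files, and each user as $f$ virtual users at the same helper. Apply Section VI-C with $Kf$ users, $Nf$ files and largest load $fL_{\max}$.

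Each real user receives $f$ key bits, and each helper stores at most $\mu Nf$ bits. Secrecy follows from (S), with $J$ the set of virtual users of a real user. Two virtual users of one helper never take part in the same broadcast symbol, so the scheme remains one-shot. The number of broadcast bits is at most
$$\max\{fL_{\max},\sqrt{Kf}\}\,K^{O(1/\log\log K)}.$$
Dividing by $f$ gives the claimed rate.

If $f>2K$, cut each file into blocks of between $K$ and $2K$ bits, and treat the blocks independently. Each block has rate at most $L_{\max}K^{O(1/\log\log K)}$. This proves Theorem 2. ∎

## VII. Lower Bounds and Optimality

In a separable secretive scheme, $(\mathcal Z_\lambda,\mathbf Q)$ is independent of the library. For distinct demands, this pair and $X$ determine $L_\lambda$ files. Hence $R\ge L_{\max}$ in both Theorems 3 and 4. It remains to prove the second term in each bound.

### A. One-Shot Schemes

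Fix a set $G$ of $g\ge2$ users. For $k\in G$, let $\mathcal S_k$ be the set of shares, of all files, that are absent from the helper of $k$ and present at the helper of every other member of $G$. Call $G$ *feasible* for a demand vector if $\mathcal S_k$ contains a share of $W_{d_k}$ for every $k\in G$.

The sets $\mathcal S_k$ are disjoint. Each of their elements is available to $g-1$ members of $G$, and each member has access to at most $\mu Nf$ shares. Thus $(g-1)\sum_k|\mathcal S_k|\le g\mu Nf$. By the AM–GM inequality,
$$\prod_{k\in G}|\mathcal S_k|\le\left(\frac{\mu Nf}{g-1}\right)^g.$$

Choose distinct demands uniformly at random. The demands of $G$ take $N(N-1)\cdots(N-g+1)\ge(N/e)^g$ equally likely values, and at most $\prod_k|\mathcal S_k|$ of these make $G$ feasible. Therefore
$$\Pr[\text{some set of $g$ users is feasible}]\le\binom Kg\left(\frac{e\mu f}{g-1}\right)^g\le\left(\frac{e^2\mu Kf}{g(g-1)}\right)^g.\tag{9}$$
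This bound is trivially true when $g>K$.

For $g=1+\lceil e\sqrt{\mu Kf}\rceil$, the right side of (9) is less than one. Fix distinct demands for which no set of $g$ users is feasible. Then every broadcast symbol involves at most $g-1$ users, since any $g$ of its users would form a feasible set.

Each user $k$ must be involved in at least $f$ symbols. To see this, condition on $\mathbf Q$ and on $(W_n,V_n)$ for all $n\ne d_k$. The stored content is still independent of $W_{d_k}$, and the symbols that do not involve $k$ are constant.

Counting the pairs of a user and a symbol that involves it gives $(g-1)Rf\ge Kf$. This proves Theorem 3. ∎

### B. Separable Schemes

Let $\rho=Rf$ be the worst-case number of broadcast symbols. We may assume $\rho<\sqrt K$, since otherwise the bound holds. Put $N'=\lceil2R\rceil$. As $R\ge1$ and $K\ge9$, we have $N'\le3R\le K\le N$.

*Restriction to a small library.* For each file, count its stored symbols at the helper of user $k$, and sum over $k$. Let $I$ consist of the $N'$ files with the smallest sums. Set $\mathbf Q=0$, and set $(W_n,V_n)=0$ for $n\notin I$. Decodability is an inclusion between spans of linear forms, so it survives this substitution.

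Let $\mathcal W_n$ be the $f$-dimensional span of the symbols of $W_n$. Let $\mathcal C_k$ be the span of the remaining forms stored at the helper of $k$. By the secrecy of the placement, the sum
$$\mathcal E_k=\mathcal C_k\oplus\bigoplus_{n\in I}\mathcal W_n$$
is direct. The average of $\dim\mathcal C_k$ over the users is at most $\mu fN'$. So there is a set $J$ of at least $K/2$ users with
$$\dim\mathcal E_k\le(1+2\mu)fN'\le3(1+2\mu)\rho.$$

For a tuple $x=(x_1,\dots,x_\rho)$ of linear forms, define
$$D_k(x)=\{n\in I:\mathcal W_n\subseteq\mathcal C_k+\operatorname{span}x\}.$$
Call $(D_k(x))_{k\in J}$ the *pattern* of $x$. Call $x$ *reduced* if each $x_i$ lies in $\mathcal E_{k_i}$ for some $k_i\in J$.

*Many patterns are needed.* Take any demands in $I^J$, and give the other users arbitrary demands. Let $\mathcal X$ be the span of the broadcast forms after the substitution. For $k\in J$, decodability gives
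$$\mathcal W_{d_k}\subseteq\mathcal C_k+(\mathcal X\cap\mathcal E_k).$$
The space $\sum_{k\in J}(\mathcal X\cap\mathcal E_k)$ has dimension at most $\rho$, so it is spanned by a reduced tuple $x$. For this tuple, $d_k\in D_k(x)$ for all $k\in J$.

The directness of $\mathcal E_k$ gives $|D_k(x)|\le\rho/f\le N'/2$. One pattern thus covers at most a fraction $2^{-|J|}$ of $I^J$. So the reduced tuples have at least $2^{K/2}$ patterns.

*Few patterns exist.* There are at most $K^\rho$ choices of $(k_1,\dots,k_\rho)$. For a fixed choice, $x$ is a linear function of $v\le3(1+2\mu)\rho^2$ variables.

We have $n\in D_k(x)$ exactly when the rank of $x$ modulo $\mathcal C_k$ exceeds its rank modulo $\mathcal C_k+\mathcal W_n$ by $f$. So the pattern is determined by the ranks of at most $K(N'+1)$ matrices. Each has $\rho$ rows, and its entries are linear in the variables.

Such a matrix $\mathbf A$ has rank at least $j$ if and only if $\det(\mathbf B\mathbf A\mathbf B')\ne0$. Here $\mathbf B$ and $\mathbf B'$ are matrices of independent indeterminates, with $j$ rows and $j$ columns respectively. Over the field of rational functions in these indeterminates, the determinant is a polynomial of degree at most $j\le\rho$ in the $v$ variables.

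The pattern is therefore determined by which of at most $K(N'+1)\rho$ polynomials vanish. By Fact 2, there are at most
$$\bigl(K(N'+1)\rho^2+1\bigr)^v\le K^{4v}$$
possibilities. Comparing the two counts gives
$$\frac K2\le\rho\log_2K+12(1+2\mu)\rho^2\log_2K\le13(1+2\mu)\rho^2\log_2K.$$
This proves Theorem 4. ∎

### C. Proof of Corollary 3

*Achievability.* Start from the scheme of Section VI-C and discard all keys and pads. Let a cache store the whole file $W_n$ whenever it stored a share of $W_n$. This does not increase the memory. In (7), replace each item of the first kind by the file it belongs to, and each item of the second kind by zero.

By (6), every demanded file has at least one item in the column of the user that demands it. All the other terms of that transmission are files that the user has cached. So this is an XOR scheme, and its rate is no larger than before. In the case $L>K/w$, the files are simply sent one by one.

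Treating packets as files and each user as $f$ virtual users, as in Section VI-D, gives rate at most $\sqrt{K/f}\,K^{o(1)}$ when $L_{\max}=1$ and $f\le K$.

*Converse.* Regard the packets as shares. For distinct demands, the users that obtain a missing packet from one transmission form a feasible set. The derivation of (9) did not use secrecy. With $g=1+\lceil2e\sqrt{\mu Kf}\rceil$, the probability in (9) is at most $4^{-g}$.

The number of demanded packets missing from their users' caches has mean at least $(1-\mu)Kf$, and it never exceeds $Kf$. So some vector of distinct demands has no feasible set of $g$ users and has at least $(1-\mu-4^{-g})Kf$ missing packets. Therefore
$$R\ge\frac{(1-\mu-4^{-g})K}{g-1}=\Omega\left(\sqrt{K/f}\right).\qquad∎$$

## VIII. Conclusion

In a shared cache network with a large enough library, the users of a cache can supply the packets that a PDA requires. This divides the subpacketization by the order of the load, down to $O(\log N)$, with almost no loss in memory or rate and with keys of one file. For $K\le N\le K^{O(1)}$, the best one-shot coding gain is $\min\{K/L_{\max},\sqrt{Kf}\}$ up to a factor $K^{o(1)}$, whereas PDA schemes are limited to $O(f)$.

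The constants have not been optimized, and Theorem 2 inherits from [15] the need for very large $K$. The square-root lower bounds do not cover placement that codes across files, or nonlinear schemes. For separable schemes with polynomially large $f$, Theorems 2 and 4 leave a gap between $\sqrt K/f$ and $\sqrt{K/f}$.
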